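# The complexity of the nearest equilibrium price in a budget model with one capacity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a price equilibrium model with one producer, whose cost is a strongly convex quadratic, and one Cobb–Douglas consumer with a fixed budget. Their common feasible set is the nonnegative orthant with an upper bound on a single commodity. One equilibrium is given by a convex program. We show that the equilibrium set may nevertheless have exponentially many components, and that finding the equilibrium nearest to a guessed price is NP-hard. Allowing an error $\varepsilon$ in the excess supply and in the optimal distance, we solve this bilevel problem in time $\min\{\varepsilon^{-1},\alpha_*^{-1/2}\}$, up to factors polynomial in the length and the conditioning of the data. Here $\alpha_*$ is the smallest exponent of the utility. Under the Strong Exponential Time Hypothesis, neither of the two powers can be lowered.

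## 1. Introduction

Hai, Muu and Quy [8] study markets with two sectors that share a closed convex set $X$ of nonnegative commodity bundles. At a price $p$, the supply maximizes $p^Tx-c(x)$ over $X$. The demand minimizes $p^Tx+t(x)$ over the points of $X$ that reach a prescribed utility level. For strongly convex $c$ and $t$, the equilibrium prices are the fixed points of a nonexpansive mapping, and the iteration of [8] converges to the one nearest to a guessed price.

To cover a Walras consumer with budget $\omega$, Section 3 of [8] identifies the solutions of
$$\max\{u(x): p^Tx\le\omega,\ x\in X\}\qquad\text{and}\qquad \min\{p^Tx-\omega\ln u(x): x\in X\},\tag{1.1}$$
written here for a concave utility $u$ that is homogeneous of degree one. The identification is correct when $X$ is a cone, but not for general $X$. This does not affect the convergence theorem of [8]. It does raise the question of how far the approach extends to the budget demand.

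We answer this question for a Cobb–Douglas utility, a strongly convex quadratic cost, and the orthant with one capacity constraint. Without that constraint, the equilibrium is unique and comes from one convex program. With it, the following hold.

- One equilibrium still comes from a convex program. However, a market with $5m+3$ commodities can have $2^m$ components of equilibria, so no nonexpansive mapping of the price orthant has them as its fixed point set.
- It is NP-hard to decide whether a second equilibrium exists, and to find the nearest one, even for polynomially conditioned data.
- With an error $\varepsilon$ allowed in the excess supply and in the optimal distance, the nearest equilibrium problem is solvable in time $L^{O(1)}\min\{K^3\varepsilon^{-1},\alpha_*^{-1/2}\}$. Here $L$ is the input length, $K$ measures the conditioning, and $\alpha_*$ is the smallest utility exponent.
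- Under the Strong Exponential Time Hypothesis (SETH), time $(LK)^{O(1)}\max\{\varepsilon^{-1},\alpha_*^{-1/2}\}^{1-\delta}$ is impossible for every $\delta\in(0,1)$.

Several earlier results are close. Jalota, Pavone, Qi and Ye [10] showed that linear constraints on the buyers of a Fisher market can make the price set nonconvex, and suggested that this may cause computational hardness. Bei, Garg, Hoefer and Mehlhorn [3] proved that selecting a welfare-maximizing equilibrium is NP-hard for budget-additive utilities, using a growing number of buyers. In rank-one bimatrix games, as here, the equilibria lie on a one-parameter path, one of them is easy to find, and there may be exponentially many [1]. Exponentially long parametric paths go back to Murty [14]. Sugishita and Carvalho [15] proved NP-completeness of bilevel linear programming with one upper-level variable by reading a truth assignment from the digits of that variable. We know of no earlier hardness result for the present market, and of no earlier determination of the two powers above.

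We borrow the idea of encoding an assignment in one parameter. To obtain sharp powers we need two further things. First, $m$ bits must be extracted by a polynomially conditioned quadratic program, with signals of size $2^{-m}$ up to a polynomial factor. For this we adapt the device of repeated folding by absolute values, familiar from [4]. Second, the budget equation must be balanced to the same precision along the relevant part of the path. We achieve this by Richardson extrapolation over a fixed number of extra commodities.

Section 2 collects the tools that we cite. Section 3 describes the equilibria of the model. The lower bound is proved in Section 4, and the matching algorithm is given in Section 5.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $N_X(x)$ for the normal cone of $X$ at $x$. For a positive definite matrix $C$ we put $\|z\|_C^2=z^TCz$. All input data are rational. Running times refer to deterministic algorithms and count bit operations.

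SETH [9] asserts that for every $\delta>0$ there is an $r$ such that $r$-SAT in $m$ variables cannot be decided in time $O(2^{(1-\delta)m})$. In particular, it excludes time $2^{(1-\delta)m}(m+M)^{O(1)}$ for CNF formulas with $m$ variables and $M$ clauses.

**Lemma 2.1.** *Each of the following tasks takes time polynomial in the input length and in $\log(1/\zeta)$.*

(i) [7] *Minimizing, to additive error $\zeta$, a convex function on a rational box, provided that it has a Lipschitz constant of polynomial bit length and can be evaluated to any precision in polynomial time.*

(ii) [13] *Solving a convex quadratic program exactly.*

(iii) [2] *Approximating within $\zeta$ all real roots of a nonzero rational polynomial in one variable.*

## 3. The model

The commodities are numbered $0,1,\dots,n$, with $n\ge1$. Prices lie in $P=\mathbb R^{n+1}_+$, and
$$X=\{x\in\mathbb R^{n+1}_+: x_0\le1\},\qquad c(x)=\tfrac12x^TCx+q^Tx,\qquad u(x)=\prod_{i=0}^n x_i^{\alpha_i}.$$
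Here $C$ is symmetric positive definite, all $\alpha_i$ are positive, and $\sum_i\alpha_i=1$. The budget is $\omega>0$. We put $\alpha_*=\min_i\alpha_i$, and let $K$ be the least integer $K\ge2$ with
$$K^{-1}I\preceq C\preceq KI,\qquad \|q\|\le K,\qquad \omega\le K.$$

The supply $S(p)$ maximizes $p^Tx-c(x)$ over $X$. It is $K$-Lipschitz, and
$$x=S(p)\iff p-\nabla c(x)\in N_X(x).\tag{3.1}$$
The demand $D(p)$ solves the first program in (1.1). It exists exactly when $p_1,\dots,p_n>0$. With $\beta_i=\alpha_i/(1-\alpha_0)$ for $i\geq 1$, it is given by
$$\begin{aligned}
&D_i(p)=\alpha_i\omega/p_i\quad(i\ge0)&&\text{if }p_0\ge\alpha_0\omega,\\
&D_0(p)=1,\quad D_i(p)=\beta_i(\omega-p_0)/p_i\quad(i\ge1)&&\text{if }p_0\le\alpha_0\omega.
\end{aligned}\tag{3.2}$$
The second program in (1.1) gives $x_i=\alpha_i\omega/p_i$ for $i\ge1$ in both cases. Thus it leaves money unspent when $p_0<\alpha_0\omega$.

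Let $F=S-D$. As in [8], a price $p\in P$ is an equilibrium if $\langle F(p),p'-p\rangle\ge0$ for all $p'\in P$, that is, if $F(p)\ge0$ and $p^TF(p)=0$. Only $p_0$ can vanish, and then $D_0(p)=1\ge S_0(p)$. Hence the equilibrium set is $E=\{p\in P:F(p)=0\}$.

Given a guessed price $p^{\rm g}$, the bilevel problem is
$$\min\{\|p-p^{\rm g}\|: p\in E\}.\tag{BOP}$$
For $0<\varepsilon<1$, we call $p\in P$ an *$\varepsilon$-equilibrium* if $D(p)$ exists and $\|F(p)\|\le\varepsilon$. It is an *$\varepsilon$-solution* of (BOP) if, in addition,
$$\|p-p^{\rm g}\|\le\operatorname{dist}(p^{\rm g},E)+\varepsilon.$$
We denote by $L$ the binary length of the input, including $\varepsilon$. Note that $\log K\le L^{O(1)}$.

Let $\bar x$ minimize $c-\omega\ln u$ over $X$, and put $\bar p_i=\alpha_i\omega/\bar x_i$. The remaining equilibria are described by the amount $\sigma$ spent on commodities $1,\dots,n$. For $\sigma>0$, let $x(\sigma)$ minimize $c(x)-\sigma\sum_{i\ge1}\beta_i\ln x_i$ subject to $x_0=1$. It is the unique positive solution of
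$$x_0=1,\qquad x_i\,\partial_ic(x)=\beta_i\sigma\quad(i\ge1).\tag{3.3}$$
Define
$$p_0(\sigma)=\omega-\sigma,\qquad p_i(\sigma)=\partial_ic(x(\sigma))\quad(i\ge1),\qquad G(\sigma)=\partial_0c(x(\sigma))-p_0(\sigma).$$
For $\sigma$ in the interval $\Sigma=[(1-\alpha_0)\omega,\ \omega]$, formula (3.2) gives $D(p(\sigma))=x(\sigma)$.

**Lemma 3.1.**

(i) $E=\{\bar p\}\cup\{p(\sigma):\sigma\in\Sigma,\ G(\sigma)\le0\}$, *and* $\bar p_0\ge\alpha_0\omega$.

(ii) $\|F(p(\sigma))\|\le K\,G(\sigma)_+$ *for* $\sigma\in\Sigma$.

(iii) *If $p$ is an $\varepsilon$-equilibrium with $p_0\le\alpha_0\omega$, then $G(\omega-p_0)\le K\varepsilon$.*

(iv) *For $\sigma,\sigma'\in\Sigma$, both $\|p(\sigma)-p(\sigma')\|$ and $|G(\sigma)-G(\sigma')|$ are at most $3\sqrt K\,|\sqrt\sigma-\sqrt{\sigma'}|$.*

**Proof.** (i) Let $x=D(p)$. If $p_0\ge\alpha_0\omega$, then $p=\omega\nabla\ln u(x)$, so the inclusion in (3.1) is the optimality condition defining $\bar x$. Conversely, $\bar x_0\le1$ gives $\bar p_0\ge\alpha_0\omega$ and $D(\bar p)=\bar x$.

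If $p_0\le\alpha_0\omega$, the inclusion says that $p_i=\partial_ic(x)$ for $i\ge1$ and $p_0\ge\partial_0c(x)$. With $\sigma=\omega-p_0$, this means $p=p(\sigma)$ and $G(\sigma)\le0$.

(ii) Raise the price $p_0(\sigma)$ by $G(\sigma)_+$. By (3.1), the supply becomes $x(\sigma)=D(p(\sigma))$. Now use that $S$ is $K$-Lipschitz.

(iii) Put $\sigma=\omega-p_0$ and $x=S(p)$. For $i\ge1$ we have $\partial_ic(x)\ge p_i>0$, with equality if $x_i>0$. Define $\xi_0=1$ and $\xi_i=\beta_i\sigma/\partial_ic(x)$. Then $\xi_i=D_i(p)$ if $x_i>0$, and $0<\xi_i\le D_i(p)$ if $x_i=0$. Hence $\|x-\xi\|\le\varepsilon$.

Let $z=x-x(\sigma)$. Since $r\mapsto\beta_i\sigma/r$ is decreasing and $\xi_0=x_0(\sigma)$, we have $\langle Cz,\xi-x(\sigma)\rangle\le0$. Therefore
$$\|z\|_C^2\le\langle Cz,x-\xi\rangle\le\sqrt K\,\varepsilon\,\|z\|_C,$$
and so $\|Cz\|\le K\varepsilon$. Finally, $x_0\ge1-\varepsilon>0$ implies $\partial_0c(x)\le p_0$. It follows that $G(\sigma)\le K\varepsilon$.

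(iv) Let $x,p$ and $x',p'$ correspond to $\sigma$ and $\sigma'$. By (3.3) and the inequality of the means, $x_ip_i'+x_i'p_i\ge2\beta_i\sqrt{\sigma\sigma'}$. Thus
$$\|x-x'\|_C^2=\sum_{i\ge1}(x_i-x_i')(p_i-p_i')\le(\sqrt\sigma-\sqrt{\sigma'})^2 .$$
This gives $\|C(x-x')\|\le\sqrt K|\sqrt\sigma-\sqrt{\sigma'}|$. Also $|\sigma-\sigma'|\le2\sqrt K|\sqrt\sigma-\sqrt{\sigma'}|$, and the claim follows. $\Box$

**Example 3.1.** Take $c(x)=13x_0^2-5x_0x_1+\frac12x_1^2+5x_1$, $\alpha=(\frac{19}{20},\frac1{20})$ and $\omega=20$. Then $x_1(\sigma)=\sqrt\sigma$ and $G(\sigma)=\sigma-5\sqrt\sigma+6$. So $E$ consists of the parabolic arc $\{(20-v^2,v):2\le v\le3\}$ and the isolated point $\bar p$, which has $\bar p_0\ge19$.

## 4. A lower bound for the bilevel problem

Fix an odd positive integer $k$. Let $\varphi$ be a CNF formula in $m\geq 1$ variables with clauses $Q_1,\dots,Q_M$, each a set of literals $(i,+)$ or $(i,-)$. We assume that $\varphi$ contains the $m$ clauses $\{(i,+),(i,-)\}$. Adding them does not change the satisfying assignments, and it ensures $M\ge m$. In this section, "polynomial" means polynomial in $M$, with coefficients depending on $k$.

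The cost will have three parts. The first makes the parameter of the path almost an affine function of the quantities. For $1\le j\le k$, put $\lambda_j=j/(k+1)$ and $r_j=1-\lambda_j^2$, and let
$$V(v)=\sum_{j=1}^k\big(\tfrac12v_j^2+2\lambda_jv_j\big).$$
For $\tau>0$, the minimizer of $V(v)-\tau\sum_jr_j\ln v_j$ is given by $v_j(\tau)=\sqrt{1+r_j(\tau-1)}-\lambda_j$.

**Lemma 4.1.** *There is an affine function $\Theta$, with rational coefficients depending only on $k$, such that $\rho(\tau)=\tau-\Theta(v(\tau))$ is nonnegative for all $\tau>0$, and*
$$\rho(\tau)\le(2|\tau-1|)^{k+1}\qquad\text{whenever }|\tau-1|\le\tfrac12 .$$

**Proof.** For $0\le r\le1$, let $f(r)=\int_0^{\tau-1}(1+r\xi)^{-1/2}d\xi$. Then $f(0)=\tau-1$ and $f(r_j)=2(v_j(\tau)+\lambda_j-1)/r_j$. Let $\pi$ be the polynomial of degree less than $k$ interpolating $f$ at $r_1,\dots,r_k$. By Lagrange's formula, $1+\pi(0)$ is a fixed rational affine function of $v(\tau)$, which we call $\Theta$.

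The interpolation remainder gives, for some $r\in[0,1]$,
$$\rho(\tau)=f(0)-\pi(0)=\frac{f^{(k)}(r)}{k!}\prod_j(-r_j)=\binom{2k}{k}\frac{r_1\cdots r_k}{4^k}\int_0^{\tau-1}\frac{\xi^k\,d\xi}{(1+r\xi)^{k+1/2}} .$$
As $k$ is odd, the integral is nonnegative for either sign of $\tau-1$. The factor in front of it is at most $1$. If $|\tau-1|\le\frac12$, then $1+r\xi\ge\frac12$, which gives the upper bound. $\Box$

The second part produces every truth assignment. Let $\theta\in(0,\frac1{10}]$ be a number to be chosen later, and put
$$\gamma=\frac1{8m},\qquad h_i=\theta\,(2+8\gamma)^{i-m}\quad(0\le i\le m).$$
Since $(1+\frac1{2m})^{m-1}\le2$, we have $h_1\ge2^{-m}\theta$. For variables $s$ and $y_i^\pm$, $1\le i\le m$, write
$$d_i=y_i^+-y_i^-,\qquad e_i=y_i^++y_i^-,$$
$$R_i=d_i-e_{i+1}+\tfrac12h_{i+1}\quad(1\le i<m),\qquad R_m=d_m-s+1,$$
and define
$$\Phi(s,y)=\tfrac12s^2+\sum_{i=1}^m\Big(\tfrac12R_i^2+\tfrac12\gamma^2e_i^2+\gamma h_{i-1}e_i\Big).$$
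The Hessian of $\Phi$ is at least $\frac12\gamma^2I$. Indeed, with $e_{m+1}=s$,
$$\|(s,y)\|^2=s^2+\tfrac12\sum_i(d_i^2+e_i^2)\le2s^2+\sum_i(d_i-e_{i+1})^2+\tfrac32\sum_ie_i^2 .$$

**Lemma 4.2.** *For every $\chi\in\{\pm1\}^m$ there is a $\tau$ with $|\tau-1|\le3\theta$ such that the minimizer of $\Phi-\tau\ln s$ over $s>0$, $y\ge0$ satisfies $\gamma h_i\le\chi_id_i\le h_i$ for all $i$.*

**Proof.** We construct the minimizer first and then read off $\tau$. Starting from $e_0=\Gamma_0=0$ and $\chi_0=1$, define numbers
$$e_i=\tfrac12h_i+\chi_{i-1}(e_{i-1}+\Gamma_{i-1}),\qquad \Gamma_i=\gamma h_{i-1}+\gamma^2e_i+\chi_{i-1}\Gamma_{i-1}\qquad(1\le i\le m).$$
We claim that $\gamma h_i\le e_i\le h_i$ and $0\le\Gamma_i\le\gamma h_i$ for $i\ge1$. By induction, $0\le e_{i-1}+\Gamma_{i-1}\le(1+\gamma)h_{i-1}$. Since $\frac12h_i=(1+4\gamma)h_{i-1}$ and $h_i\le3h_{i-1}$, we get
$$\gamma h_i\le3\gamma h_{i-1}\le e_i\le(2+5\gamma)h_{i-1}\le h_i,$$
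$$0\le\Gamma_i\le2\gamma h_{i-1}+\gamma^2h_i\le\gamma(2+3\gamma)h_{i-1}\le\gamma h_i .$$

Now set $y_i^{\chi_i}=e_i$, $y_i^{-\chi_i}=0$ and $s=1+\chi_m(e_m+\Gamma_m)$. Then $d_i=\chi_ie_i$ and $R_i=-\chi_i\Gamma_i$. With $R_0=0$,
$$\frac{\partial\Phi}{\partial y_i^\pm}=\pm R_i+\gamma^2e_i+\gamma h_{i-1}-R_{i-1}=(1\mp\chi_i)\Gamma_i .$$
This vanishes for the positive variable $y_i^{\chi_i}$ and is nonnegative for the other one. The optimality condition in $s$ holds for $\tau=s(s+\chi_m\Gamma_m)$. Both factors are within $\frac54\theta$ of $1$, so $|\tau-1|\le3\theta$. $\Box$

The third part tests the clauses. Put
$$\eta=\tfrac14\gamma h_1,\qquad\kappa_i=h_1/h_i\le1,\qquad\nu=\gamma^4/(64M).$$
For variables $t_i^\pm$ and $w_j$, let $T_j=\sum_{(i,\pm)\in Q_j}t_i^\pm$ and
$$H(y,t,w)=\frac\nu2\sum_{i,\pm}(t_i^\pm\mp\kappa_id_i)^2+\frac{\nu^2}2\sum_{j=1}^M(w_j+T_j-\eta)^2 .$$
Let $\hat z(\tau)=(\hat s,\hat y,\hat t,\hat w)$ be the minimizer of $\Psi_\tau=\Phi+H-\tau\ln s$ over $s>0$ and $y,t,w\ge0$. Hats denote values at this point.

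**Lemma 4.3.**

(i) *If $\sum_j\hat w_j<\eta$, then all $\hat d_i$ are nonzero and their signs satisfy $\varphi$.*

(ii) *If $\chi$ satisfies $\varphi$ and $\tau$ is given by Lemma 4.2, then $\hat w=0$ and $\operatorname{sign}\hat d=\chi$.*

**Proof.** The optimality conditions in $w$ and $t$ give
$$\hat w_j=(\eta-\hat T_j)_+,\qquad \hat t_i^\pm=\Big(\pm\kappa_i\hat d_i-\nu\sum_{j:\,(i,\pm)\in Q_j}(\hat T_j-\eta)_+\Big)_+ .\tag{4.1}$$

(i) Every $\hat T_j$ is positive. So every clause contains a literal $(i,\pm)$ with $\hat t_i^\pm>0$, and hence with $\pm\hat d_i>0$. The clauses $\{(i,+),(i,-)\}$ force $\hat d_i\ne0$.

(ii) Let $(s^*,y^*)$ be the minimizer in Lemma 4.2, so that $4\eta\le\chi_i\kappa_id_i^*\le h_1$. Compare $\hat z(\tau)$ with $(s^*,y^*,0,0)$. Since $H\ge0$ and $\Phi$ is strongly convex,
$$\tfrac14\gamma^2\|\hat y-y^*\|^2\le H(y^*,0,0)\le\nu mh_1^2+\tfrac12\nu^2M\eta^2\le2\nu Mh_1^2=\tfrac1{32}\gamma^4h_1^2 .$$
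Thus $|\hat d_i-d_i^*|\le\sqrt2\,\|\hat y-y^*\|\le2\eta$, and so $2\eta\le\chi_i\kappa_i\hat d_i\le2h_1$.

By (4.1), $\hat t_i^{-\chi_i}=0$ and $\hat t_i^{\chi_i}\le2h_1$, whence $\hat T_j\le2mh_1$. Using (4.1) again,
$$\hat t_i^{\chi_i}\ge2\eta-2\nu Mmh_1\ge\eta .$$
Every clause contains some literal $(i,\chi_i)$. Hence $\hat T_j\ge\eta$ and $\hat w_j=0$ for all $j$. $\Box$

**Theorem 4.1.** *From $\varphi$ one can construct in polynomial time a market as in Section 3, a guess $p^{\rm g}$ and a number $\varepsilon_0\in(0,\frac14)$ with the following properties. The market has $k+2+4m+M$ commodities, $K$ is polynomially bounded, and*
$$\max\{\varepsilon_0^{-1},\alpha_*^{-1/2}\}\le2^{(1+1/k)m}\operatorname{poly}(M).\tag{4.2}$$

(i) *If $\varphi$ is unsatisfiable, then $E=\{\bar p\}$, and every $\varepsilon_0$-equilibrium is at distance at least $\frac12$ from $p^{\rm g}$.*

(ii) *If $\varphi$ is satisfiable, then $E\ne\{\bar p\}$ and $\operatorname{dist}(p^{\rm g},E)\le\frac18\,2^{-m/k}$.*

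(iii) *The set $E$ has at least as many connected components as $\varphi$ has satisfying assignments.*

**Proof.** *Step 1. The market.* The quantities are $x_0$, $v$ and $z=(s,y,t,w)$. Give weight $r_j$ to $v_j$ and weight $1$ to $s$. Give each coordinate of $y,t,w$ a weight $a\in(0,1/n]$, to be chosen below. The sum $A$ of these $n$ weights lies in $[1,k+2]$. Let the $\beta_i$ be the weights divided by $A$, and take $\alpha_0=\frac34$ and $\omega=2A$. We write $\sigma=A\tau$, so that $\sigma\in\Sigma$ means $\frac12\le\tau\le2$.

Up to an additive constant, the cost is
$$c=V+\Phi+H+(x_0-1)\Lambda+\tfrac12B(x_0-1)^2,\qquad\Lambda=\omega-A\,\Theta(v)+\sum_jw_j-\tfrac12\eta,$$
where $B$ is chosen as follows.

The Hessian of $V+\Phi+H$ does not depend on $\theta$ or $a$. Suppose that its quadratic form is at most $1$ at a vector $(v,s,y,t,w)$. The terms from $V$ and $\Phi$ bound $v,s,y$ polynomially. The first sum in $H$ then bounds $t$, and the second bounds $w$. So this Hessian is at least $\mu I$ for a rational $\mu\in(0,1]$ with $\mu^{-1}$ polynomial.

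Let $g$ be a polynomial bound for $\|\nabla\Lambda\|$, and put $B=\mu/2+2g^2/\mu$. Then $C\succeq\frac12\mu I$. All coefficients of $c$ are polynomially bounded. Hence $K\le\bar K$ for a polynomially bounded integer $\bar K$ that does not depend on $\theta$ or $a$.

We now choose
$$\theta=\frac{2^{-\lceil m/k\rceil}}{10^4(k+2)m\bar K},\qquad a=\frac{\mu\eta^2}{32nM},\qquad\varepsilon_0=\frac{\eta}{8\bar K}.$$
Since $\eta\ge2^{-m}\theta/(32m)$, the bound (4.2) holds. Moreover,
$$A(6\theta)^{k+1}\le(k+2)\cdot6\theta\cdot\frac{6\cdot2^{-m}}{10^4(k+2)m}\le\frac\eta4 .\tag{4.3}$$
Finally, let $p^{\rm g}$ be a rational vector within $\theta$ of $p(A)$ with $p_0^{\rm g}=p_0(A)=A$. It can be computed in polynomial time by Lemma 5.1 below.

*Step 2. The function $G$.* For $x_0=1$ the cost is $V+\Phi+H$. So the $v$-part of $x(A\tau)$ is $v(\tau)$. Its $z$-part satisfies $\partial_s\Psi_\tau(z)=0$, and $\partial_i\Psi_\tau(z)=\tau a/z_i$ for the other coordinates. Strong convexity and the optimality of $\hat z=\hat z(\tau)\ge0$ give
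$$\mu\|z-\hat z\|^2\le\langle\nabla\Psi_\tau(z)-\nabla\Psi_\tau(\hat z),z-\hat z\rangle\le\langle\nabla\Psi_\tau(z),z-\hat z\rangle\le2na .$$
Hence $|\sum_j(w_j-\hat w_j)|\le\sqrt{2naM/\mu}=\eta/4$. At $x(A\tau)$ we have $\partial_0c=\Lambda$, so $G(A\tau)=A\rho(\tau)+\sum_jw_j-\eta/2$. Therefore
$$\Big|G(A\tau)-A\rho(\tau)-\sum_j\hat w_j+\frac\eta2\Big|\le\frac\eta4\qquad(\tfrac12\le\tau\le2).\tag{4.4}$$

*Step 3. Proof of* (i). By Lemma 4.3(i), $\sum_j\hat w_j\ge\eta$ for every $\tau$. Since $\rho\ge0$, (4.4) gives $G\ge\eta/4>K\varepsilon_0$ on $\Sigma$. By Lemma 3.1(i) and (iii), $E=\{\bar p\}$, and every $\varepsilon_0$-equilibrium has
$$p_0>\alpha_0\omega=\tfrac32A\ge p_0^{\rm g}+\tfrac12 .$$

*Step 4. Proof of* (ii). Let $\chi$ satisfy $\varphi$, and take $\tau$ from Lemma 4.2. Then $\hat w=0$ by Lemma 4.3(ii), and $A\rho(\tau)\le\eta/4$ by Lemma 4.1 and (4.3). So (4.4) gives $G(A\tau)\le0$, that is, $p(A\tau)\in E$. This price differs from $\bar p$, because $p_0(A\tau)=A(2-\tau)<\frac32A$. By Lemma 3.1(iv) and $A\le\bar K$,
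$$\|p(A\tau)-p^{\rm g}\|\le3\bar K|\tau-1|+\theta\le10\bar K\theta\le\tfrac18\,2^{-m/k}.$$

*Step 5. Proof of* (iii). On the compact set $Z=\{\tau\in[\frac12,2]:G(A\tau)\le0\}$, (4.4) gives $\sum_j\hat w_j<\eta$. So no $\hat d_i$ vanishes on $Z$. The map $\hat z$ is continuous: adding the optimality conditions at $\tau$ and $\tau'$ yields
$$\mu\|\hat z-\hat z'\|^2\le(\hat s-\hat s')(\tau/\hat s-\tau'/\hat s')\le(\sqrt\tau-\sqrt{\tau'})^2 .$$
Thus $\operatorname{sign}\hat d$ is constant on each component of $Z$. By Step 4 and Lemma 4.3(ii), it takes every satisfying assignment as a value. By Lemma 3.1(i), $E$ is a homeomorphic copy of $Z$ together with at most one isolated point. $\Box$

**Corollary 4.1.** *For the model of Section 3 the following hold, even when $K$ is restricted to be polynomial in $n$.*

(i) *There are markets with $5m+3$ commodities whose equilibrium set has at least $2^m$ components.*

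(ii) *It is NP-hard to decide whether there is more than one equilibrium. It is also NP-hard to compute an $\varepsilon$-solution of (BOP), with $\varepsilon$ given in binary.*

(iii) *Under SETH, there is no $\delta\in(0,1)$ for which an $\varepsilon$-solution can always be computed in time*
$$(LK)^{O(1)}\max\{\varepsilon^{-1},\alpha_*^{-1/2}\}^{1-\delta}.$$

*The claims about $\varepsilon$-solutions remain true if one asks only for an $\varepsilon$-equilibrium $p$ with $\|p-p^{\rm g}\|\le\operatorname{dist}(p^{\rm g},E)+\frac14$.*

**Proof.** For (i), take $k=1$ and let $\varphi$ consist only of the clauses $\{(i,+),(i,-)\}$.

For (ii), take $k=1$ and $\varepsilon=\varepsilon_0$. By Theorem 4.1, a second equilibrium exists exactly when $\varphi$ is satisfiable. The same condition is equivalent to $\|p-p^{\rm g}\|<\frac12$, for any output $p$ meeting even the relaxed requirement.

For (iii), use the same test with an odd $k$ such that $(1+1/k)(1-\delta)<1$. By (4.2), it would decide satisfiability in time $2^{(1+1/k)(1-\delta)m}\operatorname{poly}(M)$, contrary to SETH. $\Box$

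**Remark 4.1.** The theorem of [8] needs a strongly convex tax, and $-\omega\ln u$ is not strongly convex on our unbounded $X$. This is not the cause of the difficulty. Add the bounds $x_i\le2K^2$ to $X$, so that $-\omega\ln u$ becomes strongly convex where it is finite. With or without these bounds, every equilibrium clears the market, and its allocation satisfies $x^T\nabla c(x)\le p^Tx\le\omega$ because $0\in X$. Hence $\|x\|\le K^2+1$, the new bounds are inactive, and $E$ is unchanged.

## 5. An algorithm attaining the bound

We first record that single points of the path are easy to compute.

**Lemma 5.1.** *Let $p$ be $\bar p$, or $p(\sigma)$ for a rational $\sigma\in\Sigma$. In time polynomial in $L$, the length of $\sigma$ and $\log(1/\zeta)$, one can compute a rational $\tilde p\in P$ with $\|\tilde p-p\|\le\zeta$ and $\|F(\tilde p)-F(p)\|\le\zeta$. In the second case, one can take $\tilde p_0=\omega-\sigma$ and also compute $G(\sigma)$ within $\zeta$.*

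**Proof.** Let $x$ be $\bar x$ or $x(\sigma)$. Then $x_0\le1$ and $\sum_{i\ge1}x_i\partial_ic(x)\le\omega$, so $\|x\|\le K^{O(1)}$. Each coordinate either equals $1$ or satisfies $x_i\partial_ic(x)\ge\alpha_i\omega$. It is therefore at least $2^{-L^{O(1)}}$.

Lemma 2.1(i) and strong convexity now give a positive rational $\tilde x\in X$ that approximates $x$ to any required number of bits, with $\tilde x_0=1$ in the second case. In the first case put $\tilde p_i=\alpha_i\omega/\tilde x_i$. In the second put $\tilde p_0=\omega-\sigma$ and $\tilde p_i=\beta_i\sigma/\tilde x_i$. By (3.2), $D(\tilde p)=\tilde x$. The claims follow because $S$ and $\nabla c$ are $K$-Lipschitz. $\Box$

The next lemma is a complex, weighted form of the short-step estimate for interior point methods; compare [12].

**Lemma 5.2.** *For each $\sigma_1>0$, the map $x(\sigma)$ extends holomorphically to the disc $|\sigma-\sigma_1|<\frac18\sqrt{\alpha_*}\,\sigma_1$, and $|x_i(\sigma)|\le2x_i(\sigma_1)$ there.*

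**Proof.** Write $x^1=x(\sigma_1)$ and $p^1=p(\sigma_1)$. Equip $\mathbb C^n$ with the inner product $\langle f,g\rangle_\beta=\sum_{i\ge1}\beta_if_i\bar g_i$, and define
$$(Jf)_i=\sum_{j\ge1}C_{ij}x^1_jf_j/p^1_i .$$
Since $\beta_i/p_i^1=x_i^1/\sigma_1$, the operator $J$ is self-adjoint and positive. So $U=(I+J)^{-1}$ and $I-U$ both have norm at most $1$.

Substitute $x_i=x_i^1(1+f_i)$ and $\sigma=\sigma_1(1+\xi)$. Then (3.3) becomes $(1+f_i)(1+(Jf)_i)=1+\xi$. In terms of $g=(I+J)f$, this reads
$$g=\xi\mathbf 1-(Ug)\circ(g-Ug),\tag{5.1}$$
where $\circ$ is the coordinatewise product.

We have $\|\mathbf 1\|_\beta=1$ and $\|f\|_\infty\le\|f\|_\beta/\sqrt{\alpha_*}$. On the ball $\|g\|_\beta\le\frac14\sqrt{\alpha_*}$, the quadratic term in (5.1) therefore has norm at most $\frac1{16}\sqrt{\alpha_*}$ and is $\frac12$-Lipschitz. For $|\xi|\le\frac18\sqrt{\alpha_*}$, the right side of (5.1) is thus a contraction of this ball.

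Its iterates from $0$ are real polynomials in $\xi$ and converge uniformly, so the fixed point is holomorphic in $\xi$. It satisfies $|f_i|\le\frac14$. For real $\xi$ it gives a positive solution of (3.3), which must be $x(\sigma)$. $\Box$

Call a finite list of rational points of $\Sigma$ *adequate* if, for every $\sigma^*\in\Sigma$ with $G(\sigma^*)\le0$, it contains a point $\sigma$ with
$$G(\sigma)\le\frac{\varepsilon}{2K},\qquad\|p(\sigma)-p^{\rm g}\|\le\|p(\sigma^*)-p^{\rm g}\|+\frac\varepsilon2 .\tag{5.2}$$

**ALGORITHM**

*Initialization.* Build an adequate list by Step 2 or Step 3 of the proof below, whichever has the smaller time bound. Apply Lemma 5.1 to $\bar p$ with $\zeta=\varepsilon/2$, and take the result as the current price.

*Iteration.* For each $\sigma$ in the list, apply Lemma 5.1 to $p(\sigma)$ with $\zeta=\varepsilon/2$ to obtain $\tilde p$. Evaluate $F(\tilde p)$ exactly, by Lemma 2.1(ii) and (3.2). If $\|F(\tilde p)\|\le\varepsilon$ and $\tilde p$ is nearer to $p^{\rm g}$ than the current price, make $\tilde p$ the current price. When the list is exhausted, return the current price.

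**Theorem 5.1.** *For the model of Section 3, the algorithm returns an $\varepsilon$-solution of (BOP) in time*
$$L^{O(1)}\min\{K^3\varepsilon^{-1},\ \alpha_*^{-1/2}\}.$$

**Proof.** *Step 1. Correctness.* The current price is always an $\varepsilon$-equilibrium. If $\bar p$ solves (BOP), the initial price is already an $\varepsilon$-solution. Otherwise, by Lemma 3.1(i), (BOP) is solved by some $p(\sigma^*)$ with $G(\sigma^*)\le0$. Take $\sigma$ as in (5.2). Lemma 3.1(ii) gives $\|F(p(\sigma))\|\le\varepsilon/2$, so the corresponding $\tilde p$ is an $\varepsilon$-solution.

*Step 2. A list of length $O(K^3/\varepsilon)$.* We use a grid, as is customary for equilibrium problems with few parameters [6, 11]. Let $\Delta=\varepsilon/(6K^2)$, and list the projections onto $\Sigma$ of the numbers $(j\Delta)^2$ for $0\le j\le\lceil K/\Delta\rceil$. For each $\sigma^*\in\Sigma$, some listed $\sigma$ has $|\sqrt\sigma-\sqrt{\sigma^*}|\le\Delta$. Lemma 3.1(iv) shows that the list is adequate.

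*Step 3. A list computable in time $L^{O(1)}\alpha_*^{-1/2}$.* Choose a power of two $r$ between $\frac1{16}\sqrt{\alpha_*}$ and $\frac18\sqrt{\alpha_*}$. Cut $\Sigma$ into $O(L)$ intervals whose endpoints have ratio at most $2$, and cut each of these into $\lceil4/r\rceil$ equal parts. A resulting interval $[\sigma_1,\sigma_2]$ has length at most $r\sigma_1/4$.

By Lemma 5.2, the functions $G$ and $W(\sigma)=\sum_i(p_i(\sigma)-p_i^{\rm g})^2$ are holomorphic and bounded by $2^{L^{O(1)}}$ on the disc $|\sigma-\sigma_1|<r\sigma_1$. By Cauchy's estimates, interpolation at $d$ equally spaced points of $[\sigma_1,\sigma_2]$ approximates them on that interval within $2^{L^{O(1)}}3^{-d}$. Errors in the interpolated values are amplified by a factor of at most $d^d$. Hence Lemma 5.1 yields, in time $L^{O(1)}$, rational polynomials $\tilde G$ and $\tilde W$ that are within $\zeta_0=\varepsilon^2/(16K)$ of $G$ and $W$ on the interval.

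For each interval, list its endpoints and the roots in it of $\tilde G-\zeta_0$ and of $\tilde W'$, ignoring a polynomial that vanishes identically. By Lemma 2.1(iii), these roots can be replaced by rational points of the interval so that $\tilde G$ and $\tilde W$ change by at most $\zeta_0$.

Suppose that $\sigma^*\in[\sigma_1,\sigma_2]$ and $G(\sigma^*)\le0$. Then $\sigma^*$ belongs to the set $\{\sigma\in[\sigma_1,\sigma_2]:\tilde G(\sigma)\le\zeta_0\}$. The minimum of $\tilde W$ on this set is attained at one of the endpoints or roots above. So the list contains a point $\sigma$ with
$$G(\sigma)\le3\zeta_0\le\frac{\varepsilon}{2K},\qquad W(\sigma)\le W(\sigma^*)+3\zeta_0\le W(\sigma^*)+\frac{\varepsilon^2}4 .$$
This implies (5.2). $\Box$

**Remark 5.1.** If all utility exponents are at least $n^{-O(1)}$, for instance if they are equal, the algorithm runs in polynomial time. Thus Corollary 4.1(ii) cannot be proved with such exponents unless P = NP.

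**Concluding remarks.** A single capacity constraint takes the budget demand outside the nonexpansive framework of [8]. For a Cobb–Douglas consumer and a strongly convex quadratic cost, an $\varepsilon$-solution of the nearest equilibrium problem can then be found in time $\min\{\varepsilon^{-1},\alpha_*^{-1/2}\}$, up to factors polynomial in $L$ and $K$, and both powers are optimal under SETH. Our costs, like those in the experiments of [8], are not required to be increasing. The upper bounds are proved for one capacity only. With many capacities the path need not be analytic, and constrained quadratic programs are known to have solution paths with exponentially many pieces [5].

## References

1. B. Adsul, J. Garg, R. Mehta, M. Sohoni, B. von Stengel, Fast algorithms for rank-1 bimatrix games, *Oper. Res.* 69 (2021); arXiv:1812.04611.
2. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
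3. X. Bei, J. Garg, M. Hoefer, K. Mehlhorn, Computing equilibria in markets with budget-additive utilities, arXiv:1603.07210.
4. A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001).
5. B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, *J. Comput. Geom.* 3 (2012).
6. F. Echenique, A. Wierman, Finding a Walrasian equilibrium is easy for a fixed number of agents, *Proc. ACM EC*, 2012.
7. M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
8. N. N. Hai, L. D. Muu, N. V. Quy, A bilevel optimization based algorithm for solving a class of price equilibrium models, arXiv:2412.18114.
9. R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2001).
10. D. Jalota, M. Pavone, Q. Qi, Y. Ye, Fisher markets with linear constraints: equilibrium properties and efficient distributed algorithms, arXiv:2106.10412.
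11. R. Kannan, T. Theobald, Games of fixed rank: a hierarchy of bimatrix games, *Econom. Theory* 42 (2010).
12. M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Program.* 44 (1989).
13. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* 20 (1980).
14. K. G. Murty, Computational complexity of parametric linear programming, *Math. Program.* 19 (1980).
15. N. Sugishita, M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable, arXiv:2510.21126.
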